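# The Plateau of Greedy Alignment Is the Entropy of the Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang (2026a) proved that greedy online RLHF has bounded temperature-zero regret when every reward in the fitted class has a uniform best-response margin. We ask at what height, and after how many rounds, the regret curve levels off when no margin is imposed. For a randomly sampled bank of prompts with frequencies $p_i$, we prove that the regret after $T$ rounds is

$$\kappa\sum_i p_i\min\Big\{\log\frac1{p_i},\ \frac12\log T\Big\}+O(1),$$

uniformly in $T$, with an explicit constant $\kappa$. The plateau is therefore $\kappa$ times the Shannon entropy of the prompts, up to a bounded term. For arbitrary linear features and $N$ responses per prompt, total regret is $O(\text{entropy}+\log N)$ at most truths, however small the reward gaps are. A lower bound for all learners matches this order. Consequently, a prompt distribution guarantees bounded regret at almost every truth if and only if its entropy is finite.

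## 1 Introduction

In reinforcement learning from human feedback (RLHF), people choose among candidate responses, and a reward model fitted to their choices steers a language model (Christiano et al., 2017; Ouyang et al., 2022). The *greedy* online version samples the next candidates from the reference policy tilted by the latest fit. It uses no exploration bonus.

Recent theory evaluates this procedure in two ways. KL-regularized regret scores the whole sampling policy and has logarithmic-type guarantees (Wu et al., 2025; Wang et al., 2026). Kang (2026a) scores only the top-ranked response and proves that this *temperature-zero regret* is bounded.

Kang's theorem requires a common margin for all rewards in the class. Nearby rewards then have the same best responses, so a convex class satisfies the hypothesis only if it contains a single best-response rule. The bound also involves a constant obtained by compactness, which does not show how it scales with the task. Prompts and responses are discrete, but a large collection of them will usually contain near-ties. This raises a quantitative question: *how high is the plateau of the regret curve, and when is it reached?*

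The answer has a short explanation. A prompt with reward gap $\Delta$ is answered incorrectly about $\Delta^{-2}$ times, at cost $\Delta$ each time. When gaps have a positive density at zero, these total costs have the tail of a St. Petersburg payoff. A weighted average of such payoffs is centered at a multiple of the entropy of the weights.

**Main contributions.** For the algorithm of Kang (2026a), we establish three results.

- **An entropy law.** On a sampled prompt bank, the entire regret curve equals $\kappa$ times a truncated entropy, up to a bounded error (Theorem 3). With $M$ equally frequent prompts, it grows like $\frac\kappa2\log T$ until $T\approx M^2$ and levels off at $\kappa\log M$. The law extends to smooth identifiable nonlinear classes (Appendix C).
- **A bound free of gaps and of the horizon.** For arbitrary linear features, total regret at most truths is bounded by a multiple of the prompt entropy plus the logarithm of the number of responses (Theorem 6). This can be exponentially smaller than the inverse gap.
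- **A matching lower bound.** For every discrete prompt distribution and every number of responses, there are features for which every learner pays this order at all but an exponentially small fraction of truths (Theorem 7).

**Table 1: Temperature-zero regret of greedy online RLHF.** Here $H$ is the prompt entropy and $N$ is the number of responses.

| | Kang (2026a) | **Sampled bank (this work)** | **Arbitrary features (this work)** |
|---|---|---|---|
| Near-ties | excluded over the class | have a density | unrestricted |
| Holds for | every truth | most banks | most truths |
| Total regret | finite | $\kappa H+O(1)$ | $O(H+\log N)$, optimal order |

Section 2 describes the procedure and Section 3 states the results. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Setup and greedy alignment

Prompts are drawn independently from a distribution $d_0$. At prompt $x$, the reference policy $\pi_0(\cdot\mid x)$ has finite support $S_x$. The fitted class is

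$$R_\vartheta(x,a)=b(x,a)+\vartheta^\top\phi(x,a),\qquad \vartheta\in\Theta .$$

The measurable functions $b$ and $\phi$ are known, and $b$ may be zero. The set $\Theta\subset\mathbb R^d$ is compact and convex, has nonempty interior, and has diameter at most $D$, where $D\ge1$. The truth is $\theta\in\Theta$.

### 2.1 Reward fitting and KL-regularized alignment

Shown a slate $\mathbf a=(a_1,\dots,a_K)$ with $K\ge2$, the user chooses an index according to $P_\theta$, where

$$P_\vartheta(k\mid x,\mathbf a)=\frac{e^{R_\vartheta(x,a_k)}}{\sum_{l=1}^Ke^{R_\vartheta(x,a_l)}} .$$

Observation $s$ has loss $\ell_s(\vartheta)=-\log P_\vartheta(Y_s\mid X_s,\mathbf A_s)$. The fit $\hat\theta_t$ is any measurable minimizer of $\sum_{s\le t}\ell_s$ over $\Theta$, and $\widehat R_t=R_{\hat\theta_t}$. For a fixed $\eta\ge0$, the aligned policy is $\pi_\vartheta(a\mid x)\propto\pi_0(a\mid x)e^{\eta R_\vartheta(x,a)}$.

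### 2.2 Greedy online alignment

Start from $\widehat R_0\equiv0$ and $\pi_1=\pi_0$. Round $t$ draws $X_t\sim d_0$ and $\mathbf A_t\sim\pi_t(\cdot\mid X_t)^{\otimes K}$, observes $Y_t$, refits, and sets $\pi_{t+1}=\pi_{\hat\theta_t}$. The case $\eta=0$ is offline RLHF on a growing reference log.

## 3 Entropy analysis of temperature-zero regret

### 3.1 Regret and truncated entropy

Let $a_R(x)$ maximize $R(x,\cdot)$ over $S_x$, with ties broken by a fixed order. Following Kang (2026a), define

$$\mathrm{Reg}_\theta(T)=\sum_{t=0}^{T-1}\mathbb E_\theta\,\mathbb E_{X\sim d_0}\Big[\max_{a\in S_X}R_\theta(X,a)-R_\theta\big(X,a_{\widehat R_t}(X)\big)\Big].$$

We call $\mathrm{Reg}_\theta(\infty)$ the *plateau*. Write $d_0(x)$ for the mass of the single prompt $x$. For a function or constant $N\ge1$, define

$$H_T(d_0;N)=\mathbb E_{X\sim d_0}\min\Big\{\log\frac{N(X)}{d_0(X)},\ \frac12\log T\Big\},\qquad H_T(d_0)=H_T(d_0;1).$$

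Then $H_\infty(d_0)$ is the Shannon entropy $H(d_0)$, and $H_\infty(d_0;N)=H(d_0)+\mathbb E\log N(X)$.

### 3.2 Model class

We use two conditions, neither of which concerns reward gaps.

**(A1) Boundedness.** For all $x$, $a\in S_x$ and $\vartheta\in\Theta$, we have $\|\phi(x,a)\|\le1$ and $|R_\vartheta(x,a)|\le B$.

**(A2) Identifiability.** For some $\lambda>0$, $\ \mathbb E_{X\sim d_0}\mathrm{Cov}_{A\sim\pi_0(\cdot\mid X)}\,\phi(X,A)\succeq\lambda\,\mathrm{Id}$.

Set $\mu=\frac14\lambda e^{-2(1+\eta)B}$ and $\gamma=\mu^2/(8D^2)$. The on-policy Fisher information is

$$I=\mathbb E_{X\sim d_0,\ \mathbf A\sim\pi_\theta(\cdot\mid X)^{\otimes K}}\ \mathrm{Cov}_{Y\sim P_\theta(\cdot\mid X,\mathbf A)}\,\phi(X,A_Y).$$

### 3.3 The entropy law for sampled prompt banks

Fix $\theta$ in the interior of $\Theta$, and suppose every prompt has at least two responses. Rank the responses to $x$ by true reward. Let $\Delta(x)$ be the reward gap between the first and the second, and let $z(x)$ be the first's feature vector minus the second's. Let $\Delta'(x)$ be the gap between the first and the third, or $\infty$ if there is no third.

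A *sampled bank* consists of independent draws $x_1,x_2,\dots$ from a population $\nu$, treated as distinct prompts and fixed before learning starts. Prompt $x_i$ has frequency $d_0(x_i)=p_i$, where $(p_i)$ is any deterministic finite or infinite probability vector. We assume that near-ties in the population have a density and that three-way near-ties are rarer.

**(A3) Regular near-ties.** There are $L\ge1$, $\alpha\in(0,1]$ and a matrix $Q$ such that, for all $s\in(0,1]$,

$$\nu(\Delta\le s)\le Ls,\qquad \nu(\Delta'\le s)\le Ls^{1+\alpha},\qquad \big\|\mathbb E_\nu[zz^\top\mathbf 1\{\Delta\le s\}]-2sQ\big\|\le Ls^{1+\alpha}.$$

Appendix B.1 verifies (A3) for generic instances of the bilinear testbed used by Wu et al. (2025) and Kang (2026a).

Unless stated otherwise, the constants $C,c>0$ may depend on $\Theta,\theta,B,K,\eta,\lambda,L,\alpha$. They never depend on $(p_i)$, $T$, $\delta$ or the number of responses.

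**Lemma 1 (Total cost of one prompt).** *Assume (A1)–(A2). Let $r_T(x)$ be the expected reward lost at prompt $x$ by the selectors of $\widehat R_1,\dots,\widehat R_{T-1}$ together. If $\Delta=\Delta(x)>0$, then for every $T\ge1$,*

$$\Big|r_T(x)-\frac{z^\top I^{-1}z}{2\Delta}\mathbf 1\{\Delta>T^{-1/2}\}\Big|\le C\Big(\Delta^{-7/8}+\frac1{\Delta'}+\sqrt T\,e^{-cT\Delta^2}\Big).$$

**Lemma 2 (Weighted inverse gaps track the truncated entropy).** *Let $(\Delta_i,W_i)$ be i.i.d. with $\Delta_i>0$ and $|W_i|\le4$. Suppose that for some $q$ and all $s\in(0,1]$,*

$$\mathbb P(\Delta_1\le s)\le Ls,\qquad \big|\mathbb E[W_1\mathbf 1\{\Delta_1\le s\}]-qs\big|\le Ls^{1+\alpha}.$$

*For $\delta\in(0,1)$, with probability at least $1-(L+2)\delta$,*

$$\sup_{T\ge1}\Big|\sum_ip_i\frac{W_i}{\Delta_i}\mathbf 1\{\Delta_i>T^{-1/2}\}-qH_T(d_0)\Big|\le\frac C\delta
\quad\text{and}\quad
\sup_{s>0}\frac1s\sum_ip_i\mathbf 1\{\Delta_i\le s\}\le\frac L\delta .$$

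**Theorem 3 (Entropy law).** *Assume (A1) and (A3). For every probability vector $(p_i)$ and every $\delta\in(0,1)$, there is a set of banks of probability at least $1-\delta$ such that every bank in this set that satisfies (A2) obeys*

$$\sup_{T\ge1}\big|\mathrm{Reg}_\theta(T)-\kappa\,H_T(d_0)\big|\le\frac C\delta,\qquad \kappa=\operatorname{tr}(QI^{-1}).$$

The matrices in (A2) and in the definition of $I$ are weighted averages over the bank. Their mean squared Frobenius distance from their population versions is at most $\sum_ip_i^2$. If $\nu$ satisfies (A2) with $2\lambda$, the bank therefore satisfies (A2) with probability at least $1-\lambda^{-2}\sum_ip_i^2$, and $\kappa$ approaches its population value as $\max_ip_i\to0$.

Suppose $Q\ne0$, so that $\kappa>0$. For $M$ equally frequent prompts,

$$\mathrm{Reg}_\theta(T)=\frac\kappa2\log\min\{T,M^2\}+O(1).$$

With $M=20{,}000$, as in Kang's simulation, $M^2$ is $4\times10^8$ rounds. That simulation flattens far sooner because its instance was selected to have a gap of at least $0.2$.

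Infinite banks give intermediate rates. If $p_i\propto i^{-1}\log^{-1-\beta}(i+1)$, regret has order $(\log T)^{1-\beta}$ for $0<\beta<1$, has order $\log\log T$ for $\beta=1$, and is bounded for $\beta>1$.

We next compare the two criteria before the plateau. For $\eta>0$, KL-regularized regret is $\mathrm{Reg}^{\mathrm{KL}}_\theta(T)=\eta^{-1}\sum_{t\le T}\mathbb E\,\mathrm{KL}(\pi_t(\cdot\mid X)\,\|\,\pi_\theta(\cdot\mid X))$. Let $\Sigma=\mathbb E_{X\sim d_0}\mathrm{Cov}_{\pi_\theta(\cdot\mid X)}\phi$.

**Proposition 4 (Equal slopes at low temperature).**

1. *Under (A1)–(A2), $\mathrm{Reg}^{\mathrm{KL}}_\theta(T)=\frac12\kappa_{\mathrm{KL}}\log T+O(1)$, where $\kappa_{\mathrm{KL}}=\eta\operatorname{tr}(\Sigma I^{-1})$.*
2. *Assume (A1) and (A3) with $Q\succ0$, and let $\pi_0$ be uniform on a fixed number of responses. Compute $\kappa$ and $\kappa_{\mathrm{KL}}$ with $\nu$ in place of $d_0$. Then*

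$$\lim_{\eta\to\infty}\frac\kappa\eta=\lim_{\eta\to\infty}\frac{\kappa_{\mathrm{KL}}}\eta=\frac{dK}{K-1}.$$

In this regime the two regrets grow at the same first-order rate on a uniform bank until round $M^2$. The leading coefficient is linear in $\eta$ and decreases with the slate size. By comparison, Kang's bound carries a factor $e^{4K\eta B}$.

### 3.4 A gap-free bound for arbitrary features

We now drop (A3), fix arbitrary features, and let the truth vary. Put $V_x(\vartheta)=\max_{a\in S_x}R_\vartheta(x,a)$ for $\vartheta\in\mathbb R^d$. Let $N(x)$ be a measurable upper bound on the number of linear pieces of $V_x$ along any line. One can always take $N(x)=|S_x|$.

Let $u_1,\dots,u_d$ be the coordinate vectors. Let $\omega$ be the largest $(d-1)$-volume of a projection of $\Theta$ along some $u_j$, divided by the volume of $\Theta$. For the unit cube, $\omega=1$. Define

$$\Psi_x(\theta,s)=\sum_{j=1}^d\big[V_x(\theta+su_j)-2V_x(\theta)+V_x(\theta-su_j)\big].$$

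**Lemma 5 (Second differences control the selector).** *Assume (A1). The function $\Psi_x(\theta,s)$ is nonnegative and nondecreasing in $s\ge0$. If $2\sqrt d\,\|h\|\le s$, the selector of $R_{\theta+h}$ loses at most $\Psi_x(\theta,s)$ at $x$ under truth $\theta$. For $\theta$ uniform on $\Theta$,*

$$\mathbb E\,\Psi_x(\theta,s)\le2d\omega s^2,\qquad \mathbb P\big(\Psi_x(\theta,s)>0\big)\le2d\omega N(x)s .$$

**Theorem 6 (Entropy upper bound).** *Assume (A1)–(A2). Fix $T\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1)$. For all $\theta$ outside a fraction $\delta$ of the volume of $\Theta$,*

$$\mathrm{Reg}_\theta(T)\le2B+\frac{C_0\,d^2\omega}{\gamma\,\delta}\Big(H_T(d_0;N)+\log\frac{2dD\omega}\delta\Big),$$

*where $C_0$ is an absolute constant.*

For token sequences, $H(d_0)+\mathbb E\log|S_X|$ is at most linear in the maximal number of tokens. The response term is smaller when rewards are additive. Suppose responses have $n$ tokens from a vocabulary of size $v$. Suppose also that each token's reward is affine in $\vartheta$ and depends on earlier tokens only through an $m$-state automaton. Splitting a block of tokens in half and maximizing over the middle state multiplies the bound on linear pieces by at most $2m$. This recursion, due to Gusfield (1980), allows $N=mv(2m)^{\lceil\log_2n\rceil}$, so $\log N$ is logarithmic in the response length.

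### 3.5 A matching lower bound

In the next theorem, a *learner* knows everything except $\theta$. It may choose prompts and slates of any size adaptively, observes one choice per round, and may output any randomized selector. Regret is still evaluated under $d_0$.

**Theorem 7 (Entropy lower bound).** *There are absolute constants $c,C>0$ with the following property. For every distribution $d_0$ on a countable set and every integer $N\ge2$, there is a model with $N$ responses per prompt, $\Theta=[0,1]$, $B=1$ and $\lambda=1/12$ such that every learner satisfies, for each $T\in\mathbb N\cup\{\infty\}$,*

$$\mathrm{Reg}_\theta(T)\ge c\,H_T(d_0;N)$$

*for all $\theta$ outside a set of Lebesgue measure at most $Ce^{-cH_T(d_0;N)}$.*

With a single prompt, this model has gap at most $\frac12(N-1)^{-2}$ at every truth. A bound proportional to the inverse gap is then of order at least $N^2$. Theorems 6 and 7 show that the plateau is $\Theta(\log N)$ at most truths.

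**Corollary 8 (Finite entropy characterizes bounded regret).** *Let $d_0$ be a distribution on a countable set. Consider all models that satisfy (A1)–(A2) and have a bounded number of responses. The following are equivalent.*

1. *$H(d_0)<\infty$.*
2. *In every such model, greedy online RLHF has bounded regret at almost every truth.*
3. *In every such model, some learner has bounded regret on a set of truths of positive measure.*

## 4 Conclusion

At typical truths, a discrete prompt distribution of finite entropy can replace the margin as the source of bounded temperature-zero regret. The entropy also sets the height of the plateau. On a large sampled bank with near-ties, the regret grows logarithmically for a very long time before it levels off.

The additive constant in Theorem 3 and the prefactor in Theorem 6 can be exponential in $\eta B$. Theorem 7 matches the dependence on entropy, responses and horizon, and does not address the dependence on $d$ or $\eta$. We also leave open whether another selector can improve the constant $\kappa$ on the same data.

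## A Related works

**Greedy preference learning.** The closest work is Kang (2026a), from which we take the protocol, the criterion, and the use of the bounded likelihood ratio of the KL tilt. Kang (2026b) treats personalized rewards and retains the class-wide margin. Wu et al. (2025) and Wang et al. (2026) bound KL-regularized regret. These papers allow more general reward classes than ours, and they do not relate regret to the entropy of the prompts.

**Bounded and logarithmic regret.** Bounded regret in linear contextual bandits is known under positive gaps and spanning conditions (Hao et al., 2020; Papini et al., 2021). When near-ties have a bounded density, logarithmic bounds are known (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). For temperature-zero regret, Theorem 3 joins these two regimes in one formula. Huang et al. (2017) analyze follow-the-leader through the convexity of the optimal value, as Lemma 5 does. Their constant bound for polytopes depends on the distance from the truth to the nearest tie. Karajgikar et al. (2026) characterize the finite deterministic feedback structures under which greedy learning has bounded regret.

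**Sources of the techniques.** The leading term in Lemma 1 is a one-sided, adaptive-data version of the count of $\varepsilon$-misses in Hjort and Fenstad (1992). Entropy is classical as the price of adding functions with $1/y$ tails (Stein and Weiss, 1969) and as the centering of pooled St. Petersburg winnings (Csörgő and Simons, 2006). Lemma 2 is a version of that phenomenon that is uniform in the truncation level. Lower bounds valid for most parameters go back to Rissanen (1984). Ours applies Le Cam's two-point method at every scale.

## B Proofs for Section 3

### B.1 Populations satisfying (A3)

**The bilinear testbed.** Let $x$ be uniform on a cube, and let $R(x,a)=x^\top Wa$ on a fixed finite response set, with features rescaled to satisfy (A1). Suppose the true vectors $W^\star a$ are distinct and no three are collinear.

The set $\{\Delta\le s\}$ lies in finitely many slabs of width $O(s)$. The set $\{\Delta'\le s\}$ lies in finitely many intersections of two nonparallel slabs, so it has volume $O(s^2)$. Finally, $\mathbb E[zz^\top\mathbf 1\{\Delta\le s\}]$ is a finite sum of integrals of polynomials over polytopes, each cut by a half-space that translates linearly with $s$. It is therefore a polynomial in $s$ for small $s$, and it vanishes at zero. Thus (A3) holds with $\alpha=1$.

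**Random offsets.** Take two responses with feature difference $\tilde z$. Let their offset difference be independent of $\tilde z$, with a bounded Lipschitz density $f$. Conditioning on $\tilde z$ gives (A3) with $\alpha=1$ and $Q=\mathbb E[f(-\theta^\top\tilde z)\tilde z\tilde z^\top]$. This matrix is positive definite if $\mathbb E\tilde z\tilde z^\top\succ0$ and $f(-\theta^\top\tilde z)>0$ almost surely.

### B.2 Basic technical lemmas

Write $e_t=\hat\theta_t-\theta$, $g_s=-\nabla\ell_s(\theta)$ and $J_s=\nabla^2\ell_s(\theta)$. A bar denotes an average over $s\le t$, and $\mathbb E_{s-1}$ denotes expectation given the first $s-1$ rounds. The $g_s$ are martingale differences with $\|g_s\|\le2$.

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $\xi_1,\dots,\xi_t$ are martingale differences in a separable Hilbert space and $\|\xi_s\|\le a$, then

$$\mathbb P(\|\bar\xi_t\|\ge u)\le2e^{-tu^2/(2a^2)}.\tag{1}$$

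**Lemma 9 (Tail of the estimation error).** *Assume (A1)–(A2). For all $\theta\in\Theta$, $t\ge1$ and $r>0$, we have $\mathbb P(\|e_t\|\ge r)\le4e^{-\gamma tr^2}$. Consequently,*

$$\sum_{t\ge1}\mathbb P(\|e_t\|\ge r)\le\frac4{\gamma r^2},\qquad \sum_{t\ge1}\mathbb E\big[\|e_t\|\mathbf 1\{\|e_t\|\ge r\}\big]\le\frac8{\gamma r}.\tag{2}$$

*Moreover, $2\mu\,\mathrm{Id}\preceq I\preceq\mathrm{Id}$.*

*Proof.* If probability measures satisfy $\rho\ge a\rho'$, then $\mathrm{Cov}_\rho\succeq a\,\mathrm{Cov}_{\rho'}$, because a variance is a minimum of second moments over centers.

Let $U_s$ be the covariance of the $K$ slate features under uniform weights. The Hessian $\nabla^2\ell_s(\vartheta)$ is their covariance under $P_\vartheta$, whose entries are at least $e^{-2B}/K$. Hence $\nabla^2\ell_s\succeq e^{-2B}U_s$ on $\Theta$. Since $\pi_s\ge e^{-2\eta B}\pi_0$,

$$\mathbb E_{s-1}U_s=\Big(1-\frac1K\Big)\mathbb E_X\mathrm{Cov}_{\pi_s}\phi\succeq2\mu e^{2B}\,\mathrm{Id}.$$

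The same calculation with $\pi_\theta$ gives $I\succeq2\mu\,\mathrm{Id}$, and (A1) gives $I\preceq\mathrm{Id}$.

Apply (1) to $U_s-\mathbb E_{s-1}U_s$ in the Frobenius norm, with $a=2$ and $u=\mu$. Outside an event of probability $2e^{-t\mu^2/8}$, the average loss $\bar\ell_t$ is $\mu$-strongly convex on $\Theta$. First-order optimality of $\hat\theta_t$ then gives

$$\mu\|e_t\|^2\le\langle\nabla\bar\ell_t(\hat\theta_t)-\nabla\bar\ell_t(\theta),e_t\rangle\le\langle\bar g_t,e_t\rangle .$$

A second use of (1) yields $\mathbb P(\|e_t\|\ge r)\le2e^{-t\mu^2/8}+2e^{-t\mu^2r^2/8}$. This proves the tail bound for $r\le D$, and the probability is zero for $r>D$. Summing over $t$ gives the first bound in (2), and integrating that bound gives the second. ∎

**Lemma 10 (Normal approximation with a rate).** *Assume (A1)–(A2), and let $\theta$ be interior. Then $\|t\,\mathbb E[e_te_t^\top]-I^{-1}\|\le Ct^{-1/2}$. With $\Phi$ the standard normal distribution function, every $z\ne0$ satisfies*

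$$\sup_y\Big|\mathbb P(\sqrt t\,z^\top e_t\le y)-\Phi\Big(\frac y{\sqrt{z^\top I^{-1}z}}\Big)\Big|\le Ct^{-1/8}.$$

*The same bound holds with strict inequality inside the probability.*

*Proof.* Let $I_s=\mathbb E_{s-1}J_s=\mathbb E_{s-1}[g_sg_s^\top]$. The density of $\pi_\vartheta^{\otimes K}$ relative to $\pi_\theta^{\otimes K}$ lies between $e^{\pm2\eta K\|\vartheta-\theta\|}$, so $\|I_s-I\|\le C\|e_{s-1}\|$ for $s\ge2$. Lemma 9 and (1) now give

$$\|e_t\|_{L^4}+\|I_t-I\|_{L^4}+\|\bar J_t-I\|_{L^4}\le Ct^{-1/2}.$$

The third derivatives of $\ell_s$ are uniformly bounded. If $\hat\theta_t$ is interior, expanding $\nabla\bar\ell_t(\hat\theta_t)=0$ gives $\|\bar J_te_t-\bar g_t\|\le C\|e_t\|^2$. The same inequality holds if $\hat\theta_t\in\partial\Theta$, because the left side is bounded and $\|e_t\|\ge\mathrm{dist}(\theta,\partial\Theta)$. By Hölder's inequality,

$$\|e_t-I^{-1}\bar g_t\|_{L^2}\le C/t.\tag{3}$$

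Since $t\,\mathbb E[\bar g_t\bar g_t^\top]=t^{-1}\sum_{s\le t}\mathbb EI_s=I+O(t^{-1/2})$, the first claim follows.

For the second claim we use Lindeberg's replacement method. Scale $z$ so that $z^\top I^{-1}z=1$, which implies $\|z\|\le1$. The variables $\xi_s=z^\top I^{-1}g_s$ are bounded martingale differences with $\mathbb E|\mathbb E_{s-1}\xi_s^2-1|\le Cs^{-1/2}$. Put $M_s=t^{-1/2}\sum_{j\le s}\xi_j$.

Let $h\in(0,1]$, and let $f$ satisfy $\|f^{(j)}\|_\infty\le Ch^{-j}$ for $j\le3$. For standard normal $Z$, set $f_s(y)=\mathbb Ef(y+\sqrt{1-s/t}\,Z)$, so that $f_{s-1}(y)=\mathbb Ef_s(y+Z/\sqrt t)$. Taylor expansion of $f_s$ at $M_{s-1}$ gives

$$|\mathbb Ef_s(M_s)-\mathbb Ef_{s-1}(M_{s-1})|\le C\big(h^{-2}t^{-1}s^{-1/2}+h^{-3}t^{-3/2}\big).$$

Summing over $s$ and using (3), we obtain $|\mathbb Ef(\sqrt t\,z^\top e_t)-\mathbb Ef(Z)|\le Ch^{-3}t^{-1/2}$. The indicator of an open or closed half-line lies between two such functions that differ from it only within distance $h$ of its endpoint. The error for the half-line is therefore at most $C(h+h^{-3}t^{-1/2})$. Take $h=t^{-1/8}$. ∎

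### B.3 Proof of the entropy law

*Proof of Lemma 1.* Let $\mathrm{loss}_t$ be the reward lost at $x$ by the selector of $\widehat R_t$. Fitted and true rewards differ by at most $\|e_t\|$, so $\mathrm{loss}_t\le2\|e_t\|$. The fitted gap between the two best responses is $\Delta+z^\top e_t$. Therefore

$$\Delta\mathbf 1\{z^\top e_t<-\Delta\}\le\mathrm{loss}_t\le\Delta\mathbf 1\{z^\top e_t\le-\Delta\}+2\|e_t\|\mathbf 1\{2\|e_t\|\ge\Delta'\}.\tag{4}$$

By (2), the last term has total expectation at most $C/\Delta'$. If $z=0$, the other terms vanish and we are done. If $\Delta\le T^{-1/2}$, each of them sums to at most $\Delta T\le C\sqrt Te^{-cT\Delta^2}$, and we are again done.

Otherwise let $v=z^\top I^{-1}z\le2/\mu$. Let $P_t$ be the probability of either of the two events involving $z$ in (4). Both $P_t$ and $\Phi(-\Delta\sqrt{t/v})$ are at most $4e^{-2ct\Delta^2}$ with $c=\gamma/8$, by Lemma 9 and the Gaussian tail bound. By Lemma 10 they differ by at most $Ct^{-1/8}$. Taking the geometric mean of the two bounds gives

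$$\Delta\sum_{t\ge1}\big|P_t-\Phi(-\Delta\sqrt{t/v})\big|\le C\Delta\int_0^\infty t^{-1/16}e^{-ct\Delta^2}dt\le C\Delta^{-7/8}.$$

We have $\int_0^\infty\Phi(-\sqrt u)\,du=\mathbb E[Z^2\mathbf 1\{Z>0\}]=\frac12$. By monotonicity, $\Delta\sum_{t\ge1}\Phi(-\Delta\sqrt{t/v})$ is within $\Delta/2$ of $v/(2\Delta)$. Since $\Delta\le2B$, this error is at most $C\Delta^{-7/8}$. Finally, the terms with $t\ge T$ contribute at most $C\Delta^{-1}e^{-cT\Delta^2}\le C\sqrt Te^{-cT\Delta^2}$. ∎

*Proof of Lemma 2.* The hypotheses imply $|q|\le4L$, and $\mathbb P(\Delta_1\le s)\le Ls$ for every $s>0$. By a union bound, with probability at least $1-L\delta$ we have $\Delta_i>\delta p_i$ for all $i$. On this event the sum in the first claim equals $S(T^{-1/2})$, where

$$S(s)=\sum_i\zeta_i\mathbf 1\{\Delta_i>s\},\qquad \zeta_i=p_i\frac{W_i}{\Delta_i}\mathbf 1\{\Delta_i>\delta p_i\}.$$

*The mean.* Let $F(s)=\mathbb E[W_1\mathbf 1\{\Delta_1\le s\}]$. For $0<r\le1$, integration by parts gives

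$$\mathbb E\Big[\frac{W_1}{\Delta_1}\mathbf 1\{r<\Delta_1\le1\}\Big]=F(1)-\frac{F(r)}r+\int_r^1\frac{F(s)}{s^2}ds=q\log\frac1r+O(1).$$

The event $\Delta_1>1$ contributes at most $4$ in absolute value. Take $r=\max\{T^{-1/2},\delta p_i\}$. Then $\log(1/r)$ is within $\log(1/\delta)$ of $\min\{\frac12\log T,\log(1/p_i)\}$. Hence

$$|\mathbb ES(T^{-1/2})-qH_T(d_0)|\le C\big(1+\log(1/\delta)\big)\le C/\delta .$$

*The fluctuation.* We have $\mathbb E[\Delta_1^{-2}\mathbf 1\{\Delta_1>r\}]\le\int_r^\infty2s^{-3}Ls\,ds=2L/r$, so $\sum_i\mathbb E\zeta_i^2\le32L/\delta$.

First suppose there are finitely many indices, and symmetrize with independent random signs $\epsilon_i$. Condition on the data and order the indices by decreasing $\Delta_i$. Each sum $\sum_i\epsilon_i\zeta_i\mathbf 1\{\Delta_i>s\}$ is then a partial sum of one martingale. Symmetrization and Doob's $L^2$ inequality give

$$\mathbb E\sup_T|S(T^{-1/2})-\mathbb ES(T^{-1/2})|^2\le16\sum_i\mathbb E\zeta_i^2\le512L/\delta .$$

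For fixed $s$ the series $S(s)$ converges absolutely, so Fatou's lemma extends this bound to infinitely many indices. By Chebyshev's inequality, the supremum is at most $C/\delta$ with probability at least $1-\delta$.

*The second claim.* Realize $\Delta_i$ as the quantile transform of independent uniform variables $\upsilon_i$. Then $\Delta_i\le s$ implies $\upsilon_i\le Ls$. As $u$ decreases from $1$, the process $u^{-1}\sum_ip_i\mathbf 1\{\upsilon_i\le u\}$ is a nonnegative martingale of mean one. It therefore stays at most $1/\delta$ with probability at least $1-\delta$. This proves the claim for $Ls\le1$, and the claim is trivial for $Ls>1$. ∎

*Proof of Theorem 3.* Write $\Delta_i,\Delta_i',z_i$ for the values at $x_i$. Apply Lemma 2 to each of the $d^2$ entries of $z_iz_i^\top$, with $q$ the corresponding entry of $2Q$. By (A3), $\Delta^{-7/8}+1/\Delta'$ has mean at most $C$ under $\nu$, so Markov's inequality applies to its weighted sum. With probability at least $1-(d^2(L+2)+1)\delta$, the following hold for all $T$ and $s$:

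$$\Big\|\sum_ip_i\frac{z_iz_i^\top}{2\Delta_i}\mathbf 1\{\Delta_i>T^{-1/2}\}-QH_T(d_0)\Big\|\le\frac C\delta,\tag{5}$$

$$\sum_ip_i\Big(\Delta_i^{-7/8}+\frac1{\Delta_i'}\Big)\le\frac C\delta,\qquad \sum_ip_i\mathbf 1\{\Delta_i\le s\}\le\frac{Ls}\delta .$$

The last inequality implies

$$\sum_ip_i\sqrt Te^{-cT\Delta_i^2}\le\sqrt T\int_0^\infty2cTs\,e^{-cTs^2}\,\frac{Ls}\delta\,ds\le\frac C\delta .$$

Fix a bank in this event that satisfies (A2). The initial selector loses at most $2B$, so $\mathrm{Reg}_\theta(T)$ is within $2B$ of $\sum_ip_ir_T(x_i)$. Apply Lemma 1 to every prompt. The error terms sum to at most $C/\delta$. The leading terms sum to the trace of $I^{-1}$ times the matrix sum in (5). Since $\|I^{-1}\|\le1/(2\mu)$, this trace is within $C/\delta$ of $\kappa H_T(d_0)$. This step is deterministic, so the dependence of $I$ on the bank causes no difficulty. Rescaling $\delta$ completes the proof. ∎

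*Proof of Proposition 4.* Expanding the log-partition function gives

$$\eta^{-1}\mathbb E_X\mathrm{KL}(\pi_{\theta+e}\|\pi_\theta)=\tfrac\eta2e^\top\Sigma e+O(\|e\|^3).$$

By Lemmas 9 and 10, its expectation at $e=e_t$ is $\kappa_{\mathrm{KL}}/(2t)+O(t^{-3/2})$. Summing proves part 1.

For part 2, let $\sigma$ be the logistic function. Implied constants below do not depend on $\eta$. At a given prompt, $\pi_\theta$ puts mass $O(e^{-\eta\Delta'})$ outside the two best responses. Hence

$$\mathrm{Cov}_{\pi_\theta}\phi=\sigma'(\eta\Delta)zz^\top+O(e^{-\eta\Delta'}).$$

A slate made of these two responses has zero covariance unless it contains both, which has probability at most $Ke^{-\eta\Delta}$. Its covariance under $P_\theta$ is within a factor $e^{\pm\Delta}$ of its covariance under uniform weights. The prompt's Fisher information is therefore

$$(1-1/K)\,\sigma'(\eta\Delta)zz^\top+O(\Delta e^{-\eta\Delta}+e^{-\eta\Delta'}).$$

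By (A3), the error terms have mean $O(\eta^{-1-\alpha})$. With $F(s)=\mathbb E_\nu[zz^\top\mathbf 1\{\Delta\le s\}]$, we have $\|F(s)\|\le4Ls$, and dominated convergence gives

$$\eta\,\mathbb E_\nu[\sigma'(\eta\Delta)zz^\top]=-\int_0^\infty\sigma''(u)\,\eta F(u/\eta)\,du\longrightarrow-2Q\int_0^\infty u\,\sigma''(u)\,du=Q .$$

Thus $\eta\Sigma\to Q$ and $\eta I\to(1-1/K)Q$. Both limits follow because $Q$ is invertible. ∎

### B.4 Proof of the gap-free bound

*Proof of Lemma 5.* Let $a$ and $a'$ be selected by $R_\theta$ and $R_{\theta+h}$. The function $F(y)=V_x(\theta+y)-R_{\theta+y}(x,a)$ is convex and nonnegative.

The affine function $k\mapsto R_{\theta+kh}(x,a')-R_{\theta+kh}(x,a)$ equals minus the loss at $k=0$ and is nonnegative at $k=1$. It is thus at least the loss at $k=2$, so the loss is at most $F(2h)$. Since $\|2h\|_1\le s$, the point $2h$ lies in the convex hull of the points $\pm su_j$. Therefore

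$$F(2h)\le\sum_j\big[F(su_j)+F(-su_j)\big]=\Psi_x(\theta,s).$$

On a line parallel to $u_j$, the function $V_x$ is convex, piecewise linear and $1$-Lipschitz. It equals an affine function plus $\sum_lm_l(y-y_l)_+$, with fewer than $N(x)$ terms, $m_l>0$ and $\sum_lm_l\le2$. Its second difference is $\sum_lm_l(s-|y-y_l|)_+$. This is nonnegative and nondecreasing in $s$. Its integral is at most $2s^2$, and its support has length at most $2N(x)s$. Integrate over the projection of $\Theta$ and sum over $j$. ∎

*Proof of Theorem 6.* For $k\ge0$, put $r_k=D2^{-k}$ and $s_k=2\sqrt d\,r_k$. By (2) and $\gamma D^2\le1$, at every truth the expected number of rounds $1\le t<T$ with $r_{k+1}<\|e_t\|\le r_k$ is at most

$$n_k=\frac{16}{\gamma r_k^2}\min\{1,T4^{-k}\}.$$

By Lemma 5, each such round loses at most $\Psi_x(\theta,s_k)$ at prompt $x$. Rounds with $e_t=0$ lose nothing.

Let $s(x)=\delta\,d_0(x)/(4d\omega N(x))$, which is zero unless $x$ is an atom. Apply Lemma 5 and a union bound over the atoms. Outside a fraction $\delta/2$ of $\Theta$, we have $\Psi_x(\theta,s)=0$ for all $x$ and all $0\le s\le s(x)$. For these truths,

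$$\mathrm{Reg}_\theta(T)\le2B+Z(\theta),\qquad Z(\theta)=\mathbb E_X\sum_{k:\,s_k>s(X)}n_k\Psi_X(\theta,s_k).$$

By Lemma 5, the average of $Z$ over all of $\Theta$ is at most

$$\frac{128d^2\omega}\gamma\ \mathbb E_X\sum_{k:\,s_k>s(X)}\min\{1,T4^{-k}\}.$$

The inner sum is at most $3+\frac12\log_2T$. It is also at most its number of terms, which is bounded by

$$1+\log_2\frac{8d^{3/2}D\omega N(X)}{\delta\,d_0(X)}.$$

Since $D\omega\ge1$, the expectation of the inner sum is at most an absolute constant times $H_T(d_0;N)+\log(2dD\omega/\delta)$. Markov's inequality at level $\delta/2$ completes the proof. ∎

### B.5 Proof of the lower bound

*Proof of Theorem 7.* All constants here are absolute. Let $p_i>0$ be the prompt frequencies, and put $n=N-1$.

*The model.* Give each pair $(i,m)$ with $1\le m\le n$ the mass $p_i/n$. For $j\ge0$, let group $j$ consist of the pairs with mass in $(2^{-j-1},2^{-j}]$, and ignore empty groups. If group $j$ has $n_j$ pairs and total mass $\tau_j$, then $n_j\ge2^j\tau_j$, and each of its pairs has mass at least $\tau_j/(2n_j)$.

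Assign to these pairs the thresholds $(l-\frac12)/n_j$ for $l=1,\dots,n_j$, one each, so that the thresholds of each prompt satisfy $y_{i,1}<\dots<y_{i,n}$. Let $\pi_0$ be uniform on $\{0,\dots,n\}$, and define

$$R_\theta(i,a)=\frac1n\sum_{m=1}^a(\theta-y_{i,m}).$$

The feature is $a/n$, whose variance is $(n+2)/(12n)\ge1/12$. Thus (A1)–(A2) hold as stated.

A selector implicitly answers the question "is $\theta>y_{i,m}$?" by whether its response to prompt $i$ is at least $m$. Its one-step regret is the sum of $(p_i/n)|\theta-y_{i,m}|$ over the questions it answers incorrectly.

*One scale.* Fix $k\ge1$ with $9^k<T$. Let $G_k(\theta)$ be the regret from the rounds $9^{k-1}<t\le9^k$, and set

$$w_k=\sum_{j:\ n_j\ge2\cdot3^{k+2}}\tau_j\in[0,1].$$

Let $J$ be a triadic interval of length $3^{-k}$. Each group counted in $w_k$ has at least $n_j3^{-k-2}-1\ge\frac12n_j3^{-k-2}$ thresholds in the middle ninth of $J$. The thresholds there thus have total mass at least $\frac143^{-k-2}w_k$.

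Take any $\theta^-$ in the left third of $J$ and any $\theta^+$ in the right third. Each of those thresholds separates $\theta^-$ from $\theta^+$ and is at distance at least $3^{-k-2}$ from both.

Features lie in $[0,1]$, so the log-partition function of any slate has second derivative at most $\frac14$. One observation therefore has KL divergence at most $(\theta^+-\theta^-)^2/8\le9^{-k}/8$ between the two truths. By the chain rule and Pinsker's inequality, the laws of the learner's output after $t\le9^k$ rounds are within total variation distance $\frac14$. For each of those thresholds, the two error probabilities then sum to at least $\frac34$. Consequently,

$$G_k(\theta^-)+G_k(\theta^+)\ge8\cdot9^{k-1}\cdot3^{-k-2}\cdot\frac34\cdot\frac143^{-k-2}w_k=\frac{w_k}{486}.$$

This holds for every such pair, so $G_k\ge w_k/972$ throughout at least one of the two outer thirds of $J$. Mark one such third in each $J$.

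*All scales.* Let $\theta$ be uniform on $[0,1]$, and let $\chi_k$ indicate that $\theta$ lies in a marked third at scale $k$. Given the first $k$ ternary digits of $\theta$, exactly one value of the next digit is marked. The $\chi_k$ are therefore independent Bernoulli$(\frac13)$ variables. The blocks of rounds are disjoint, so

$$\mathrm{Reg}_\theta(T)\ge\frac1{972}\sum_{k\ge1:\,9^k<T}w_k\chi_k .$$

Let $W$ be the sum of the same $w_k$. If $W<\infty$, the inequality $1-e^{-w}\ge(1-e^{-1})w$ on $[0,1]$ gives

$$\mathbb P\Big(\sum_kw_k\chi_k\le\frac W6\Big)\le e^{W/6}\prod_k\Big(1-\frac{1-e^{-w_k}}3\Big)\le e^{-W/24}.\tag{6}$$

If $W=\infty$, applying (6) to partial sums shows that the regret is infinite almost everywhere.

*Comparison with entropy.* Counting the admissible $k$ for each group gives

$$W\ge\frac1{\log3}\sum_j\tau_j\min\{\log n_j,\tfrac12\log T\}-4 .$$

A prompt in group $j$ has $\log(N/p_i)\le(j+2)\log2$. The groups with $\tau_j<2^{-j/2}$ therefore contribute at most $\sum_j(j+2)2^{-j/2}<\infty$ to $H_T(d_0;N)$. Every other group has $n_j\ge2^{j/2}$, so its prompts satisfy $\log(N/p_i)\le2\log n_j+2\log2$. It follows that $W\ge H_T(d_0;N)/3-C_1$ for an absolute constant $C_1$.

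If $H_T(d_0;N)\ge6C_1$, then $W\ge H_T(d_0;N)/6$, and the theorem follows from (6). Otherwise the theorem holds trivially once $C$ is large enough. ∎

*Proof of Corollary 8.* Theorem 6 with $T=\infty$ and $\delta\downarrow0$ shows that 1 implies 2. Statement 2 implies 3. If $H(d_0)=\infty$, Theorem 7 with $N=2$ and $T=\infty$ gives a model in which every learner has infinite regret almost everywhere. Hence 3 implies 1. ∎

## C The entropy law for smooth nonlinear rewards

Now let $\vartheta\mapsto R_\vartheta(x,a)$ be nonlinear, with $|R_\vartheta|\le B$, $\|\nabla R_\vartheta\|\le1$, and continuous, uniformly bounded derivatives up to order $d+2$ on $\Theta$. Define $\phi$ as the gradient at the truth, and replace (A2) by

$$\mathbb E_{X\sim d_0}\mathrm{Var}_{A\sim\pi_0(\cdot\mid X)}\big[(R_\vartheta-R_\theta)(X,A)\big]\ge\lambda\|\vartheta-\theta\|^2\qquad\text{for all }\vartheta\in\Theta.\tag{A2$'$}$$

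**Proposition 11 (Nonlinear entropy law).** *Theorem 3 holds under these conditions, with $C$ depending also on the derivative bounds.*

*Proof.* Letting $\vartheta\to\theta$ in (A2′) gives (A2), so the bounds on $I$ are unchanged. It suffices to re-establish Lemmas 9, 10 and 1.

Given the slate, the expected excess loss of $\vartheta$ is a Bregman divergence of the log-sum-exp function. It is at least $\frac12e^{-2B}$ times the variance of $R_\vartheta-R_\theta$ over the slate under uniform weights. The covariance comparison in the proof of Lemma 9 then gives

$$\mathbb E_{s-1}[\ell_s(\vartheta)-\ell_s(\theta)]\ge\mu\|\vartheta-\theta\|^2\qquad\text{for all }\vartheta\in\Theta.$$

Let $\Gamma_t=t^{-1}\sum_{s\le t}(\ell_s-\mathbb E_{s-1}\ell_s)$, viewed as a function on $\Theta$. Since $\hat\theta_t$ minimizes the empirical loss,

$$\mu\|e_t\|^2\le\Gamma_t(\theta)-\Gamma_t(\hat\theta_t)\le\|e_t\|\sup_\Theta\|\nabla\Gamma_t\|\le C\|e_t\|\,\|\Gamma_t\|_{W^{d+2,2}} .$$

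The last step is the Sobolev embedding on a bounded convex domain. Applying (1) in the Hilbert space $W^{d+2,2}$ gives the tail bound of Lemma 9, and hence (2), with a different $\gamma>0$.

The proof of Lemma 10 uses only this tail bound, bounded derivatives, and the information identity $\mathbb E_{s-1}J_s=\mathbb E_{s-1}[g_sg_s^\top]$. It therefore applies unchanged.

In Lemma 1, the fitted gap becomes $\Delta+z^\top e_t+O(\|e_t\|^2)$. If $\Delta\ge\frac14$, then $r_T(x)$ is bounded by (2), and so is the leading term. If $\Delta<\frac14$, the quadratic term is at most $\Delta^{3/2}$ unless $\|e_t\|\ge c\Delta^{3/4}$. Thus (4) holds with thresholds $\Delta_\pm=\Delta\pm\Delta^{3/2}$ inside the two indicators involving $z$, up to an additional error $\Delta\mathbf 1\{\|e_t\|\ge c\Delta^{3/4}\}$. By (2), this error has total expectation $O(\Delta^{-1/2})$. The rest of the proof produces the leading term

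$$\frac{\Delta v}{2\Delta_\pm^2}=\frac v{2\Delta}+O(\Delta^{-1/2}).$$

Both new errors are absorbed by $C\Delta^{-7/8}$. Lemma 1 follows, and the proof of Theorem 3 applies as written. ∎
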